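# FREE MATERIAL DESIGN VIA SEMIDEFINITE PROGRAMMING: NEARLY OPTIMAL CONTINUUM DESIGNS FOR POLYHEDRAL BODIES WITH MULTIPLE LOADS AND CONTACT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-Tal, Kočvara, Nemirovski and Zowe reduced discretized multi-load free material design with contact to a semidefinite program, and recovered from its central path a design that is nearly optimal for the discretized problem. We show that this design can miss the continuum optimum by one third on arbitrarily fine meshes, and we give an explicit correction that makes it nearly optimal for the continuum. We consider Lipschitz polygons and polyhedra, square-integrable boundary loads, constant trace bounds, nonnegative Lipschitz gaps, and supports that exclude rigid motions. On shape-regular meshes of width $h$, discretization adds $O(h^\gamma)$, for some $\gamma>0$, to the errors of the optimal value and of the corrected design. The constants do not depend on the number of loads, and no regularity of optimal solutions is assumed. If the support and contact zones are disjoint and the body is convex near them, every $\gamma<1$ is allowed, and graded meshes with $M$ elements give $O(M^{-1/n})$ in dimension $n=2,3$. Examples show that on uniform meshes the value estimate fails for $\gamma>1$, and that without the geometric condition no single exponent serves for all bodies.

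## 1. Introduction

Free material design asks for the stiffest body when the elasticity tensor may be chosen point by point, subject only to positive semidefiniteness and bounds on its trace. The model originates with Bendsøe et al. [2] and Ringertz [14]. Ben-Tal, Kočvara, Nemirovski and Zowe [3] treated the worst case over several loads with unilateral contact. By their main theorems, the finite element problem has the same value as a semidefinite program, and the central path of this program yields nearly optimal solutions of the finite element problem.

Later work has made the discretized problem cheaper to solve [11, 17] and has extended the single-load theory to measures [4]. The passage from the mesh to the continuum was studied by Mach [12] and by Haslinger et al. [10]. Petersson [13] did the same for sheets of variable thickness, and showed that discrete designs need not converge strongly. These works prove convergence; we know of no published error bound for the multi-load problem. Moreover, compliance is only lower semicontinuous, so weak convergence does not imply that a computed design is stiff. Example 1 below shows that the design of [3] need not be nearly optimal.

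This paper strengthens both main theorems of [3] to statements about the continuum problem, with an algebraic rate, under the assumptions of Sections 2 and 3. There are two obstacles. First, optimal materials are degenerate, so their energy does not control the interpolation error. The usual remedy for nonsmooth convex problems is to mollify before interpolating [1, 18], at a cost proportional to the ratio of mesh width to mollification radius. We reduce the cost to the square of this ratio by slightly turning the principal axes of the material while averaging it. Second, the remaining error must be paid for with additional material near the boundary, where the trace may already be maximal. We make room by averaging over inward shifts of the design with a heavy-tailed distribution of lengths.

Several ingredients are borrowed. Mollifiers of variable radius and inward shifts appear in [7, 9], obstacle-preserving averages in [6], and averaging of designs in density filters [5]. Our boundary argument is related to the translation method of Savaré [15] and to Widman's hole filling [19].

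## 2. Problem formulation and assumptions

Let $\Omega\subset\mathbb R^n$, $n=2,3$, be a bounded Lipschitz polygon or polyhedron with boundary $\Gamma$, and put $\varrho(x)=\operatorname{dist}(x,\Gamma)$. Symmetric $n\times n$ matrices, such as the strain $e(u)=\operatorname{sym}\nabla u$, are identified isometrically with vectors in $\mathbb R^d$, $d=n(n+1)/2$. A *design* is a bounded measurable field $E$ of symmetric positive semidefinite $d\times d$ matrices. For loads $f^1,\dots,f^L\in L^2(\Gamma)^n$ we write

$$W_E(u)=\int_\Omega\langle Ee(u),e(u)\rangle\,dx,\qquad F^\ell(u)=\int_\Gamma f^\ell\cdot u .$$

Supports and obstacles act on finitely many *zones* $\Gamma_j$. Each zone is a closed convex polygon (a segment if $n=2$) of positive surface measure in a face of $\Omega$, and carries a constant matrix $A_j$. The admissible displacements in load case $\ell$ are

$$U^\ell=\{u\in H^1(\Omega)^n\mid A_ju\le\delta_j^\ell\ \text{ a.e. on }\Gamma_j,\text{ for all }j\}.$$

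Each component of the gap $\delta_j^\ell$ is either a nonnegative function with Lipschitz constant at most $\Lambda_\ell$, or identically $+\infty$, in which case the row is absent. Pairs of opposite rows with zero gap describe clamped and sliding supports. The size of the data is measured by

$$N_\ell=\|f^\ell\|_{L^2(\Gamma)}+\Lambda_\ell,\qquad N=\max_\ell N_\ell .$$

Let $\mathcal E$ be the set of designs with $r^-\le\operatorname{tr}E\le r^+$ and $\int_\Omega\operatorname{tr}E\le\alpha$. The multi-load problem is

$$\phi^*=\inf_{E\in\mathcal E}\phi(E),\qquad \phi=\max_\ell\phi^\ell,\qquad \phi^\ell(E)=\sup_{u\in U^\ell}\{2F^\ell(u)-W_E(u)\}. \tag{2.1}$$

We always assume:

- **A.** The bounds $r^\pm$ are constants with $0\le r^-<r^+<\infty$ and $r^-|\Omega|<\alpha$.
- **B.** $\|u\|_{H^1}\le C_0\|e(u)\|_{L^2}$ for all $u\in U^\ell$ and all $\ell$.

By Korn's inequality, **B** holds if some zone is clamped in each load case. The best rate needs a further condition:

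- **S.** The zones are pairwise disjoint, and each $\Gamma_j$ has an open convex neighbourhood $V_j$ such that $\Omega\cap V_j$ is convex.

Disjoint zones satisfy **S** if $\Omega$ is convex, or if each lies in the relative interior of a face. Holes and reentrant edges away from the zones are allowed.

## 3. Discretization and semidefinite reformulation

**3.1. The discretized problem.** Consider a conforming mesh of closed simplices or parallelotopes $\Omega_1,\dots,\Omega_M$, with volumes $\omega_m$ and diameters $h_m$. Let $V_h$ be the space of continuous piecewise linear, respectively multilinear, displacements. We denote the basis function of a node $a$ by $\vartheta_a$ and nodal interpolation by $I_h$. For given $h>0$ and $\gamma\in(0,1)$ we require:

- **C.** Each zone is a union of element faces, each $\Omega_m$ contains a ball of radius $h_m/C_0$, and
$$h_m\le h^\gamma\,(h+\varrho(x))^{1-\gamma}\qquad\text{for all }x\in\Omega_m . \tag{3.1}$$

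Every mesh of width at most $h$ satisfies (3.1), whatever $\gamma$ is. The condition also admits larger elements in the interior.

Let $U_h^\ell$ consist of the $v\in V_h$ with $A_jv(a)\le\delta_j^\ell(a)$ at all nodes $a\in\Gamma_j$, for all $j$. Define $\phi_h^\ell$ and $\phi_h$ as in (2.1), with $U_h^\ell$ in place of $U^\ell$. Let $\mathcal E_h\subset\mathcal E$ be the set of elementwise constant designs. The discretized problem is

$$\phi_h^*=\min_{E\in\mathcal E_h}\phi_h(E). \tag{3.2}$$

To recall the results of [3], eliminate the support conditions common to all load cases. Choose linear $d\times S$ matrix functions $Z_m$ with $\omega_mZ_m(v)Z_m(v)^T=\int_{\Omega_m}e(v)e(v)^T$, and put $\mathbf Z_m=[Z_m(v^1),\dots,Z_m(v^L)]$. The semidefinite program is

$$\begin{aligned}
\text{maximize}\quad&2\sum_\ell F^\ell(v^\ell)-\alpha\nu+\sum_m\omega_m(r^-\sigma_m^--r^+\sigma_m^+)\\
\text{s.t.}\quad&\begin{pmatrix}(\nu+\sigma_m^+-\sigma_m^-)I_d&\mathbf Z_m\\ \mathbf Z_m^T&\operatorname{Diag}(\lambda)\otimes I_S\end{pmatrix}\succeq0,\quad m=1,\dots,M,\\
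&A_jv^\ell(a)\le\lambda_\ell\delta_j^\ell(a)\ \ (a\in\Gamma_j),\qquad\nu,\sigma_m^\pm\ge0,\qquad\textstyle\sum_\ell\lambda_\ell=1 .
\end{aligned}\tag{3.3}$$

Whenever (3.3) is mentioned we assume, with [3], that the remaining contact inequalities are strictly feasible and that the remaining displacement space contains no nonzero rigid motion.

Then, by [3, Theorems 3.1 and 3.2], the value of (3.3) is $\phi_h^*$, and the central point of the logarithmic barrier exists for every penalty parameter $t>0$. Invert the $m$th matrix of (3.3) at this point, and let $E_m^+(t)$ be the leading $d\times d$ block divided by $t\omega_m$. The same theorems give

$$E^+(t)\in\mathcal E_h,\qquad\phi_h(E^+(t))\le\phi_h^*+\Delta(t), \tag{3.4}$$

where $\Delta(t)$ is the total order of the inequalities in (3.3) divided by $t$.

**3.2. The main results.** We call $\Omega$, $\Gamma_j$, $A_j$, $r^\pm$, $\alpha$ and $C_0$ the *structural data*. They do not include the loads, the gaps or $L$. Both theorems are proved in Section 6.

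**THEOREM 3.1.** *Assume* **A** *and* **B**. *There is $\gamma_0\in(0,1]$, depending only on the structural data and equal to $1$ if* **S** *holds, with the following property. For each $\gamma\in(0,\gamma_0)$ there are $C,h_0>0$, depending only on $\gamma$ and the structural data, such that on every mesh satisfying* **C** *with $h\le h_0$,*

$$|\phi_h^*-\phi^*|\le CN^2h^\gamma .$$

The next theorem supplies a design that attains this accuracy.

**THEOREM 3.2.** *In the setting of Theorem 3.1, the formulas of Section 4 define a map $\mathcal R:\mathcal E\to\mathcal E_h$, independent of the loads and gaps, with the following properties.*

(i) *For every $E\in\mathcal E$ and every load case $\ell$,*

$$\max\{\phi^\ell(\mathcal RE),\phi_h^\ell(\mathcal RE)\}\le(1+Ch^\gamma)\min\{\phi^\ell(E),\phi_h^\ell(E)\}+CN_\ell^2h^\gamma .$$

(ii) *The design $\mathcal RE^+(t)$ obtained from (3.3) is feasible for the continuum problem (2.1), and*

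$$\phi(\mathcal RE^+(t))\le\phi^*+(1+Ch^\gamma)\Delta(t)+CN^2h^\gamma .$$

Suppose that **S** holds, that $1-1/n<\gamma<1$, and that the mesh is graded so that the two sides of (3.1) are comparable. Then

$$M\le Ch^{-n\gamma}\int_\Omega\varrho^{-n(1-\gamma)}\,dx\le Ch^{-n\gamma}.$$

On such meshes $h^\gamma$ may therefore be replaced by $M^{-1/n}$ in both theorems.

## 4. Computational issues: the recovery map

The map $\mathcal R$ involves only eigenvalue decompositions of $d\times d$ matrices and explicit integrals. No further equilibrium or optimization problem is solved. Its parameters $s_0,K,c_2,C_1,C_2$ are fixed in Section 6 and depend only on $\gamma$ and the structural data; we have not evaluated them numerically. The map is deterministic, and $\mathbb P$, $\mathbb E$ merely abbreviate integrals over the shift parameters.

*Step 1: shifts.* Let

$$\tau=\min\{\tau',s_0/K\},\qquad\mathbb P(\tau'>r)=\min\{1,(Kh/r)^\gamma\},\qquad s=K\tau .$$

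Put $\Psi(x)=x+\tau\beta(x)$, where $\beta$ is the smooth inward field constructed in Section 6.1. If **S** is not assumed, put $\Phi=\Psi$.

Under **S**, shrink the $V_j$ so that they are disjoint, and take $\theta_j\in C_c^\infty(V_j)$ with $0\le\theta_j\le1$ and $\theta_j=1$ on $\Gamma_j$. Let $P_j$ be random points of $\Gamma_j$, independent of $\tau$ and of each other, with fixed smooth densities $\psi_j$ supported in the relative interiors. Put

$$\Theta(x)=x+s\sum_j\theta_j(x)(P_j-x),\qquad\Phi=\Psi\circ\Theta .$$

*Step 2: weights.* Let $\tilde\varrho$ be a regularized distance [16, Chapter VI]: it is smooth in $\Omega$, comparable to $\varrho$, and $|\nabla\tilde\varrho|+\varrho|\nabla^2\tilde\varrho|$ is bounded. Fix a smooth radial function $\zeta$, supported in the unit ball, with $\int\zeta^2=1$, and write $\kappa_R(x)=R^{-n}\zeta(x/R)^2$. Define

$$\eta=(h/\tilde\varrho)^\gamma,\qquad R=\sqrt\eta\,\tilde\varrho,\qquad\pi_k(y)=\frac1{\omega_k}\int_{\Omega_k}\kappa_{R(y)}(x'-y)\,dx' .$$

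*Step 3: turning the axes.* Let $x$ be interior to $\Omega_m$, and put $y=\Phi(x)$ and $R=R(y)$. For each node $a$ of $\Omega_m$, with $b=a-x$, define linear maps on symmetric matrices $e$ by

$$\begin{aligned}
T_a(z)e&=R^{-1}\big[(b^Teb)\nabla\zeta(z)-2(b\cdot\nabla\zeta(z))\,eb\big]+\big(R(\Phi(a))-R\big)\zeta(z)\big[2ez-(\operatorname{tr}e)z\big],\\
Y(z)e&=\operatorname{sym}\sum_a(T_a(z)e)\otimes\nabla\vartheta_a(x).
\end{aligned}$$

For a unit vector $\xi\in\mathbb R^d$ put $q(z)=\zeta(z)\xi+Y(z)^T\xi$. Let $\xi_k$ be the mean of $q$ over $\hat\Omega_k=(\Omega_k-y)/R$, normalized to length one. If the mean vanishes, take $\xi_k=\xi$.

*Step 4: assembly.* Let $\chi$ be the indicator function of $\{\varrho\le h\}$. Take a measurable spectral decomposition

$$E':=E+K^{-1}\chi I=\sum_{i=1}^d\mu_i\,\xi^i(\xi^i)^T ,$$

and put

$$\bar E_k=\mathbb E\int_\Omega\pi_k(\Phi(x))\sum_i\mu_i(x)\,\xi_k^i(\xi_k^i)^T\,dx . \tag{4.1}$$

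With $w=(Kh/(Kh+\varrho))^\gamma$ and $w_k=\max_{\Omega_k}w$, the recovered design on $\Omega_k$ is given by

$$\begin{gathered}
\hat E_k=\bar E_k+(c_2w_k+C_1h^\gamma)I,\qquad\tilde E_k=(1-C_2h^\gamma)\hat E_k,\\
(\mathcal RE)_k=\tilde E_k+d^{-1}(r^--\operatorname{tr}\tilde E_k)_+\,I .
\end{gathered}\tag{4.2}$$

## 5. Examples

All three examples have one load and $r^-=0$.

**Example 1 (a correction is needed).** Let $\Omega=(0,1)^2$ be clamped on $x_1=0$ and loaded on $x_1=1$ by $(g(x_2),0)$, where $g$ is the indicator function of $(\frac16,\frac56)$. Take $r^+=2$, $\alpha=\frac23$, and bilinear squares of side $1/(6k+3)$.

Testing with $u=(x_1,0)$ gives $\phi(E)\ge\phi_h(E)\ge\frac43-\int E_{11}\ge\frac23$. The design $\operatorname{diag}(g,0,0)$ attains this bound, so $\phi^*=\frac23$.

A discrete design has $\phi_h(E)=\frac23$ exactly when $E=\operatorname{diag}(\rho,0,0)$, $\int\rho=\alpha$, and $u$ is a discrete equilibrium. Equilibrium means that, in each column of elements, $\rho$ and $g$ have the same integrals against all hat functions of $x_2$. Solving these equations from the bottom upwards gives the unique solution

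$$0,\dots,0,\ \tfrac14,\ \tfrac32,\tfrac12,\tfrac32,\dots,\tfrac12,\tfrac32,\ \tfrac14,\ 0,\dots,0 .$$

Here $\frac14$ occurs on the two half-loaded rows, $\frac32$ occurs $2k+1$ times, and $\frac12$ occurs $2k$ times. This design $E^0$ is thus the unique solution of (3.2), and $E^+(t)\to E^0$ by (3.4).

Now test with $(x_1g_1(x_2),0)$, where the smooth function $g_1$ approximates $g/\rho$ in $L^2$ (with $0/0=0$). By lower semicontinuity,

$$\liminf_{t\to\infty}\phi(E^+(t))\ge\phi(E^0)\ge\int_0^1\frac{g^2}\rho\,dx_2=\frac{16k+14}{18k+9}>\frac43\,\phi^*\qquad\text{for every }k .$$

**Example 2 (the exponent cannot exceed one).** Let $\Omega=(0,1)^n$ be clamped on $x_1=0$, so that **S** holds. Take $r^+=\alpha=1$ and cubes of side $1/k$.

The load $(\cos2\pi kx_2,0,\dots)$ on $x_1=1$ has norm at most one and does no work on $V_h$. Hence $\phi_h^*=0$. Every admissible design satisfies $E\preceq I$. Testing with $u_1=\frac1{82}(x_1-1+1/k)_+\cos2\pi kx_2$, the other components being zero, gives $\phi^*\ge1/(164k)$. So $h^\gamma$ cannot be replaced by $o(h)$ in Theorem 3.1 or Theorem 3.2(i).

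The obstruction persists for a fixed load. Consider linear triangles, a linear space $U^1$, $r^+=1$ and $\alpha=|\Omega|$. Let $u$ and $u_h$ be the exact and the Galerkin equilibrium for the material $I$. The admissible design $e(u)e(u)^T/|e(u)|^2$ has the same equilibrium and compliance as $I$, and is therefore optimal. The same holds for $u_h$, whose strain is elementwise constant. Thus

$$\phi^*-\phi_h^*=\|e(u-u_h)\|_{L^2}^2 . \tag{5.1}$$

On uniform triangulations of the square, the loads above show that the linear map $f\mapsto e(u-u_h)$ has norm at least $c\sqrt h$. By the uniform boundedness principle there is one $f\in L^2(\Gamma)^2$ for which (5.1) is not $O(h/|\log h|)$.

**Example 3 (without S there is no universal exponent).** This uses a classical corner singularity. Let $\Omega$ be a triangle with an obtuse angle $\theta_0$ at the origin and sliding supports on the two adjacent sides. Take $r^+=1$, $\alpha=|\Omega|$ and $k=\pi/\theta_0$.

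In polar coordinates, $u=\nabla(r^k\cos k\theta)$ belongs to $H^1$ and satisfies $\operatorname{div}e(u)=0$. Its normal component and its tangential traction vanish on the supports. Load the third side by the traction of $u$, and subdivide $\Omega$ uniformly into similar triangles.

The strain $e(u)$ is nonconstant and homogeneous of degree $k-2$, whereas $e(u_h)$ is constant on the corner element. By (5.1) and scaling, $\phi^*-\phi_h^*\ge ch^{2k-2}$. The exponent tends to zero as $\theta_0\to\pi$.

Whether $\gamma=1$ is admissible under **S** on uniform meshes is not decided here.

## 6. Proofs of Theorems 3.1 and 3.2

**6.1. Preliminaries.** In Sections 6.1–6.4, $c$ and $C$ depend only on the structural data, while $C_K$ may also depend on $\gamma$ and $K$. We take $s_0$ small in terms of the structural data, $K$ large in terms of these and $\gamma$, and $h\le s_0/K^2$. Thus $Kh\le\tau\le s\le s_0$. We write

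$$\|g\|^2=\int_\Omega|g|^2,\qquad\|g\|_w^2=\int_\Omega w|g|^2,\qquad G(r)=\int_{\{\varrho\le r\}}|\nabla u|^2 .$$

Cover $\Gamma$ by finitely many open sets in each of which $\Omega$ lies above a Lipschitz graph. Let $\beta$ be the combination of the upward directions formed with a subordinate partition of unity. For $x\in\bar\Omega$ near $\Gamma$, carry out the translation by $\tau\beta(x)$ term by term, largest coefficient first. The first term takes $x$ to the centre of a ball of radius $c\tau$ in $\Omega$, and the others keep this ball in $\Omega$. Hence $\varrho(\Psi(x))\ge\max\{c\tau,\varrho(x)-C\tau\}$ on $\bar\Omega$.

Under **S**, let $x\in\Omega\cap\operatorname{supp}\theta_j$. The ball $B(x,c\varrho(x))$ lies in the convex set $\Omega\cap V_j$. So does its image under the homothety with centre $P_j$ and ratio $1-s\theta_j(x)\ge\frac12$. Hence $\varrho(\Theta(x))\ge c\varrho(x)$.

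In both cases there is therefore a structural constant $c_1\in(0,1]$ with

$$\|\Phi-\mathrm{id}\|_{C^1}\le Cs,\qquad\Phi(\bar\Omega)\subset\Omega,\qquad\varrho(\Phi(x))\ge2c_1(\tau+\varrho(x)). \tag{6.1}$$

In particular, $\Phi$ is injective with Jacobian $1+O(s)$. The same holds for $\Psi$, with $\tau$ in place of $s$.

Let $y=\Phi(x)$ and $B_y=B(y,2R(y))$. By (6.1), $\eta(y)\le CK^{-\gamma}$ is small. On $B(y,4R(y))$ we consequently have

$$\varrho\ge c_1\tau,\qquad|\nabla R|^2+R|\nabla^2R|\le C\eta(y),\qquad\eta(y)\le CK^{-\gamma}w . \tag{6.2}$$

From (3.1) and (6.1),

$$h_m\le C\sqrt{\eta(y)}\,R(y)\qquad\text{if }x\in\Omega_m\text{ or }\Omega_m\cap B_y\ne\emptyset . \tag{6.3}$$

Also $h_m\le h+\varrho$ on every element, so $w_k\le2w$ on $\Omega_k$.

Since $R$ is comparable to $R(y)$ on $B_y$, Fubini's theorem gives, for $g\ge0$ and measurable $D\subset\Omega$,

$$\int_D\frac1{|B_{\Phi(x)}|}\int_{B_{\Phi(x)}}g\,dx'\,dx\le C\int_{D'}g,\qquad D'=\bigcup_{x\in D}B_{\Phi(x)} . \tag{6.4}$$

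This also holds for $\Psi$. The law of $\tau$ and the integrability of $\varrho^{-\gamma}$ give, for $A\ge1$,

$$\mathbb Es+\int_\Omega w\le C_Kh^\gamma,\qquad\mathbb P(\varrho\le A\tau)\le2A^\gamma w,\qquad\mathbb P(\varrho<c_1\tau)\ge c_1w-C_Kh^\gamma . \tag{6.5}$$

For the last inequality, note that $w\le C_Kh^\gamma$ where $\varrho\ge c_1s_0/K$. The middle one implies $\mathbb EG(A\tau)\le2A^\gamma\|\nabla u\|_w^2$.

We also need a local Poincaré inequality. For $u\in H^1(\Omega)^n$ and a ball $B$ of small radius $r$ centred on $\Gamma$, there is a constant vector $\bar u$ with

$$\int_{\Omega\cap B}|u-\bar u|^2+r\int_{\Gamma\cap B}|u-\bar u|^2\le Cr^2\int_{\Omega\cap CB}(\varrho/r)^{1/2}|\nabla u|^2 . \tag{6.6}$$

Indeed, flatten the boundary and rescale to a box $0<x_n<1$. By the Cauchy–Schwarz inequality, the squared oscillation of $u$ on a vertical line is at most $2\int_0^1x_n^{1/2}|\partial_nu|^2dx_n$. In the upper half of the box the ordinary Poincaré inequality applies.

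The next lemma is a case of the weighted Korn inequality (cf. [8]). We include a proof because the dependence of the constant matters.

**LEMMA 6.1.** *For $u\in H^1(\Omega)^n$,*
$$\|\nabla u\|_w^2\le C(1-\gamma)^{-2}\|e(u)\|_w^2+C_Kh^\gamma\|\nabla u\|^2 .$$

*Proof.* Put $X(y)=\int\zeta(z)^2\nabla u(y+c\tilde\varrho(y)z)\,dz$, where $c\tilde\varrho\le\varrho/4$. On $B=B(y,\varrho(y)/2)$, Korn's inequality provides a constant matrix $X_B$ with $\int_B|\nabla u-X_B|^2\le C\int_B|e(u)|^2$. Hence, on the concentric ball $\frac14B$,

$$|X-X_B|^2+\varrho^2|\nabla X|^2\le C|B|^{-1}\int_B|e(u)|^2 .$$

Summing over a Whitney cover gives $\|\nabla u-X\|_w+\|\varrho\nabla X\|_w\le C\|e(u)\|_w$.

In a boundary chart, the height $r$ above the graph is comparable to $\varrho$. The function $w(r)=(Kh/(Kh+r))^\gamma$ satisfies $\int_0^rw\le rw(r)/(1-\gamma)$. Integration by parts along a vertical segment of fixed length $r_0$, followed by Young's inequality, yields

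$$\int_0^{r_0}w|X|^2\le2|X(r_0)|^2\int_0^{r_0}w+\frac4{(1-\gamma)^2}\int_0^{r_0}w\,r^2|\partial_rX|^2 .$$

Finally, $|X|\le C\|\nabla u\|$ at any fixed distance from $\Gamma$. Integrating over the charts and using (6.5) proves the claim. □

**6.2. The interior estimate.** For $u\in H^1(\Omega)^n$ define

$$\mathcal U(y,R)=\int\zeta(z)^2u(y+Rz)\,dz,\qquad u^\flat(y)=\mathcal U(y,R(y)),\qquad v_\Phi=I_h(u^\flat\circ\Phi).$$

Let $[u]_y^2$ be the mean of $|\nabla u|^2$ over $B_y$.

**LEMMA 6.2.** *Let $x$ be interior to $\Omega_m$, let $a$ be a node of $\Omega_m$, and put $y=\Phi(x)$. Then*

$$\begin{gathered}
|\nabla u^\flat(y)|+|\nabla v_\Phi(x)|+h_m^{-1}|v_\Phi(a)-v_\Phi(x)|\le C[u]_y,\\
|u^\flat(y)|^2+|v_\Phi(x)|^2\le C|B_y|^{-1}\int_{B_y}|u|^2 .
\end{gathered}\tag{6.7}$$

*Moreover, for every unit vector $\xi\in\mathbb R^d$,*

$$\langle\xi,e(v_\Phi)(x)\rangle^2\le\sum_k\pi_k(y)\int_{\Omega_k}\langle\xi_k,e(u)\rangle^2+C(\eta(y)+s)[u]_y^2 . \tag{6.8}$$

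*Proof.* Write $R=R(y)$, $\eta=\eta(y)$, $b=a-x$ and $R_a=R(\Phi(a))$. Within distance $R/4$ of $(y,R)$, the derivatives of $\mathcal U$ of order $i=1,2,3$ are bounded by $CR^{1-i}[u]_y$. By (6.1)–(6.3),

$$\Phi(a)-y=b+O(sh_m),\qquad h_m\le C\sqrt\eta R,\qquad|R_a-R|\le C\sqrt\eta\,h_m .$$

Together with $|\nabla\vartheta_a|\le C/h_m$, these facts give (6.7). Taylor's formula at $(y,R)$ gives

$$v_\Phi(a)=\mathcal U+(\nabla_y\mathcal U)b+\tfrac12\nabla_y^2\mathcal U[b,b]+(R_a-R)\partial_R\mathcal U+O\big((\eta+s)h_m[u]_y\big). \tag{6.9}$$

We express the third and fourth terms through $e=e(u)(y+Rz)$. The identity $\partial_j\partial_ku_i=\partial_je_{ik}+\partial_ke_{ij}-\partial_ie_{jk}$ and an integration by parts yield

$$\tfrac12\nabla_y^2\mathcal U[b,b]=R^{-1}\int\zeta\big[(b^Teb)\nabla\zeta-2(b\cdot\nabla\zeta)eb\big]dz .$$

As $\zeta$ is radial, $\partial_i(\zeta^2z_j)=\partial_j(\zeta^2z_i)$. Therefore $\int\zeta^2(\nabla u)^Tz\,dz=\int\zeta^2(\operatorname{div}u)z\,dz$, and

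$$\partial_R\mathcal U=\int\zeta^2(\nabla u)z\,dz=\int\zeta^2\big[2ez-(\operatorname{tr}e)z\big]dz .$$

The two terms thus add up to $\int\zeta\,T_a(z)e\,dz$. Since $I_h$ reproduces affine functions, (6.9) implies

$$\langle\xi,e(v_\Phi)(x)\rangle=\int\zeta\langle q,e\rangle\,dz+O\big((\eta+s)[u]_y\big). \tag{6.10}$$

Here $q=\zeta\xi+q'$ with $q'=Y^T\xi$. The function $q'$ is supported in the unit ball, satisfies $|q'|+|\nabla q'|\le C\sqrt\eta$, and is *odd*. Because $\zeta$ is even, the term of order $\sqrt\eta$ in $\int|q|^2$ vanishes:

$$\int|q|^2\,dz=1+\int|q'|^2\,dz\le1+C\eta . \tag{6.11}$$

Let bars denote means over the sets $\hat\Omega_k$ that meet the unit ball. By (6.3) these sets have diameter at most $C\sqrt\eta$, and so lie in the ball of radius two. On each of them,

$$\zeta q-(2\zeta-\bar\zeta)\bar q=(\zeta-\bar\zeta)^2\xi+\zeta(q'-\bar q')-(\zeta-\bar\zeta)\bar q'=O(\eta).$$

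We may therefore replace $\zeta q$ by $(2\zeta-\bar\zeta)\bar q$ in (6.10). On $\hat\Omega_k$ we have $\bar q=|\bar q|\xi_k$ and

$$\overline{(2\zeta-\bar\zeta)^2}=\overline{\zeta^2}+3\,\overline{(\zeta-\bar\zeta)^2}\le R^n\pi_k(y)+C\eta .$$

Apply the Cauchy–Schwarz inequality on each $\hat\Omega_k$, and then to the sum over $k$:

$$\Big(\int(2\zeta-\bar\zeta)\langle\bar q,e\rangle\,dz\Big)^2\le\Big(\int|\bar q|^2dz\Big)\sum_k\big(R^n\pi_k(y)+C\eta\big)\int_{\hat\Omega_k}\langle\xi_k,e\rangle^2dz .$$

The first factor is at most $1+C\eta$ by (6.11) and Jensen's inequality. The sum is at most $C[u]_y^2$. Squaring (6.10) and changing variables gives (6.8). □

The next lemma shows that the shifts leave room near the boundary.

**LEMMA 6.3.** *The numbers $p_k=\mathbb E\int_\Omega\pi_k(\Phi(x))\,dx$ satisfy $\sum_k\omega_kp_k=|\Omega|$ and*

$$p_k\le1-(c_1-CK^{-\gamma})w_k+C_Kh^\gamma . \tag{6.12}$$

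*For $E\in\mathcal E$,*

$$r^-p_k\le\operatorname{tr}\bar E_k\le r^+p_k+CK^{\gamma-1}w_k,\qquad\sum_k\omega_k\operatorname{tr}\bar E_k\le\alpha+Ch . \tag{6.13}$$

*Proof.* We have $\sum_k\omega_k\pi_k=1$ and $\operatorname{tr}\bar E_k=\mathbb E\int\pi_k(\Phi(x))\operatorname{tr}E'(x)\,dx$. This gives the two statements about sums and the lower bound in (6.13).

Fix $\Phi$, and let $x'\in B(y,R(y))$ for some $y\in\Phi(\Omega)$. Put $R'=R(x')$. By (6.2), for $y'\in B(x',2R')$,

$$\kappa_{R(y')}(x'-y')=\kappa_{R'}(x'-y')+\partial_R\kappa_{R'}(x'-y')\,\nabla R(x')\cdot(y'-x')+O\big(\eta(y)R'^{-n}\big).$$

The middle term is odd in $y'-x'$, so the integral over this ball is $1+O(\eta(y))$. The ball contains every $y'\in\Phi(\Omega)$ at which the left side is nonzero. Also, by (6.2) and (6.3), $\pi_k\circ\Phi$ vanishes unless $\varrho_k:=\min_{\Omega_k}\varrho\ge c_1\tau$. Taking the Jacobian of $\Phi$ into account,

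$$\int_\Omega\pi_k(\Phi(x))\,dx\le(1+Cs+CK^{-\gamma}w_k)\,\mathbf 1_{\{\varrho_k\ge c_1\tau\}} .$$

Now (6.5) gives (6.12). The part of this integral over $\{\varrho\le h\}$ vanishes unless $\varrho_k\le CK\tau$, so its expectation is at most $CK^\gamma w_k$. Since $\operatorname{tr}E'\le r^++dK^{-1}\chi$, the upper bound in (6.13) follows. □

**6.3. The support and contact conditions.** Fix a load case and write $\delta_j=\delta_j^\ell$, $\Lambda=\Lambda_\ell$. Extend $\delta_j$ to $\mathbb R^n$ by composing it with the projection onto $\Gamma_j$. For a set $J$ of zone indices, let $Q_J(x,v)$ be the Euclidean projection of $v\in\mathbb R^n$ onto

$$\{v'\mid A_jv'\le\delta_j(x),\ j\in J\}.$$

This polyhedron contains the origin.

For a fixed matrix $A$, the projection of a point onto a nonempty polyhedron $\{Av'\le\delta\}$ is a Lipschitz function of $\delta$, with a constant depending only on $A$ [20]. Hence

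$$\begin{aligned}
|Q_J(x,v)-Q_J(x',v')|&\le|v-v'|+C\Lambda|x-x'|,\\
|Q_J(x,v)-v|&\le C\sum_{j\in J}|(A_jv-\delta_j(x))_+| .
\end{aligned}\tag{6.14}$$

The second line follows by comparison with the right-hand sides $\max\{\delta_j(x),A_jv\}$.

**LEMMA 6.4.** *Every design $E$ with $\operatorname{tr}E\le C_K$ satisfies $\phi_h^\ell(E+K^{-1}\chi I)\le\phi^\ell(E)+C_KhN_\ell^2$.*

*Proof.* For $v\in U_h^\ell$ put

$$v'(x)=\sum_a\vartheta_a(x)Q_{J(a)}(x,v(a)),\qquad J(a)=\{j\mid a\in\Gamma_j\}.$$

On $\Gamma_j$ only nodes of $\Gamma_j$ contribute, so $v'\in U^\ell$ by convexity. Elements touching $\Gamma$ have diameter at most $h$. By (6.14), $|v'-v|\le C\Lambda h$ and $|\nabla(v'-v)|\le C\Lambda\chi$. Young's inequality gives

$$W_E(v')\le W_E(v)+K^{-1}\int\chi|e(v)|^2+C_K\Lambda^2h ,$$

and $|F^\ell(v'-v)|\le ChN_\ell^2$. Take the supremum over $v$. □

From now on,

$$\varepsilon=\begin{cases}K^{-\gamma}+K^{(\gamma-1)/2}&\text{under }\mathbf S,\\ K^{-\gamma}+K^{(\gamma-1)/2}+\gamma&\text{otherwise.}\end{cases}$$

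**LEMMA 6.5.** *Let $E\in\mathcal E$. For every $u\in U^\ell$ there is $v\in U_h^\ell$ with*

$$W_{E'}(v)\le W_{\bar E}(u)+C\varepsilon\|\nabla u\|_w^2+C_Kh^\gamma(\|\nabla u\|^2+\Lambda^2), \tag{6.15}$$

$$\|v-u\|_{L^2(\Gamma)}\le C_K\big(h^{\gamma/2}\|\nabla u\|_w+h^\gamma\Lambda\big). \tag{6.16}$$

*Proof.* For fixed $\tau$, let $v_\tau$ be the mean of $v_\Phi$ over the points $P_j$; without **S**, let $v_\tau=v_\Phi$. Apply (6.8) to the eigenvectors of $E'(x)$, multiply by the eigenvalues, sum and integrate. By Jensen's inequality, (4.1), (6.2), (6.4) and (6.5),

$$\mathbb EW_{E'}(v_\tau)\le W_{\bar E}(u)+CK^{-\gamma}\|\nabla u\|_w^2+C_Kh^\gamma\|\nabla u\|^2 . \tag{6.17}$$

Next,

$$\|u-u^\flat\circ\Psi\|_{L^2(\Gamma)}^2\le C\tau G(C\tau),\qquad\|u-v_\tau\|_{L^2(\Gamma)}^2\le CsG(Cs). \tag{6.18}$$

To see this, let $g$ be either difference, and let $r=\tau$ or $r=s$ accordingly. On a ball $B$ of radius $r$ centred on $\Gamma$, the trace inequality gives

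$$\int_{\Gamma\cap B}|g|^2\le C\int_{\Omega\cap CB}(r^{-1}|g|^2+r|\nabla g|^2).$$

Subtracting a constant from $u$ does not change $g$. So (6.7), (6.4) and (6.6) bound the right side by $Cr\int_{\Omega\cap CB}|\nabla u|^2$, with a larger $C$. Summing over a cover with bounded overlap proves (6.18).

We shall construct $l_\tau\in V_h$, supported in $\{\varrho\le Cs\}$, such that $v_\tau+l_\tau\in U_h^\ell$ and

$$\begin{gathered}
\|\nabla l_\tau\|^2\le CG(Cs)+C\Lambda^2s,\\
\mathbb E\big[W_{E'}(v_\tau+l_\tau)-W_{E'}(v_\tau)\big]\le C\varepsilon\|\nabla u\|_w^2+C_Kh^\gamma(\|\nabla u\|^2+\Lambda^2).
\end{gathered}\tag{6.19}$$

Then $v=\mathbb E(v_\tau+l_\tau)$ lies in $U_h^\ell$ and satisfies (6.15), by convexity and (6.17). Integration along vertical segments in the boundary charts gives $\|l_\tau\|_{L^2(\Gamma)}^2\le Cs\|\nabla l_\tau\|^2$. Hence

$$\|v-u\|_{L^2(\Gamma)}\le C\,\mathbb E\big[(sG(Cs))^{1/2}+\Lambda s\big],$$

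and (6.16) follows from the Cauchy–Schwarz inequality and (6.5).

*Construction under* **S**. Let $x'$ be the orthogonal projection of $x$ onto the affine hull of $\Gamma_j$. Define

$$l_j(x)=\Big(1-\frac{|x-x'|}s\Big)_+s^{1-n}\int_{\Gamma_j}\psi_j\Big(\frac{y-(1-s)x'}s\Big)\big[Q_{\{j\}}(x,u(y))-u^\flat(\Psi(y))\big]dy ,$$

and put $l_\tau=I_h\sum_jl_j$. Only points $y$ with $|y-x|\le Cs$ contribute, so $l_j$ vanishes on the other zones. At a node $a\in\Gamma_j$, the kernel is the density of $\Theta(a)=(1-s)a+sP_j\in\Gamma_j$. Thus $(v_\tau+l_\tau)(a)$ is the mean of $Q_{\{j\}}(a,u(\Theta(a)))$, and it satisfies the nodal constraints.

By (6.14), the bracket equals $(u-u^\flat\circ\Psi)(y)+O(\Lambda s)$ and is $C\Lambda$-Lipschitz in $x$. Therefore

$$|\nabla l_j(x)|^2\le Cs^{-1-n}\int_{\Gamma\cap B(x,Cs)}|u-u^\flat\circ\Psi|^2+C\Lambda^2 .$$

The elements concerned have diameter at most $Cs$, so the same bound holds for $I_hl_j$. Integrating over the support and using (6.18),

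$$\|\nabla l_\tau\|^2\le CK^{-1}G(C\tau)+C\Lambda^2s .$$

By (6.7) and (6.4), the integral of $|\nabla v_\tau|^2$ over this support is at most $CG(Cs)$. Consequently

$$W_{E'}(v_\tau+l_\tau)-W_{E'}(v_\tau)\le CK^{-1/2}\big(G(C\tau)G(Cs)\big)^{1/2}+K^{-1}G(Cs)+CK\Lambda^2s .$$

By (6.5), $\mathbb EG(C\tau)\le C\|\nabla u\|_w^2$ and $\mathbb EG(Cs)\le CK^\gamma\|\nabla u\|_w^2$. This proves (6.19).

*Construction without* **S**. Put $J(a,r)=\{j\mid\operatorname{dist}(a,\Gamma_j)\le r\tau\}$, and define $l_\tau$ by its nodal values:

$$(v_\tau+l_\tau)(a)=\int_0^1Q_{J(a,r)}(a,v_\tau(a))\,dr .$$

If $a\in\Gamma_j$, then $j\in J(a,r)$ for all $r$, so the nodal constraints hold. The support of $l_\tau$ lies in $\{\varrho\le3\tau\}$ and consists of elements of diameter at most $2\tau$.

For two nodes $a,a'$, the sets $J(a,r)$ and $J(a',r)$ differ only for $r$ in a set of length at most $C|a-a'|/\tau$. By (6.14) and (6.7), on the support of $l_\tau$,

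$$|\nabla l_\tau(x)|\le C\big([u]_{\Psi(x)}+\Lambda\big)+\frac C\tau\sum_{j:\ \operatorname{dist}(x,\Gamma_j)\le3\tau}|(A_jv_\tau(x)-\delta_j(x))_+| . \tag{6.20}$$

To estimate the sum, let $B$ be a ball of radius $4\tau$ centred on $\Gamma_j$, and let $\bar u$ be the vector of (6.6) for a sufficiently large dilate $CB$. The set $\Gamma_j\cap B$ has measure at least $c\tau^{n-1}$, and $A_ju\le\delta_j$ on it. Hence, on $B$,

$$|(A_j\bar u-\delta_j)_+|^2\le C\tau^{1-n}\int_{\Gamma\cap B}|u-\bar u|^2+C\Lambda^2\tau^2 .$$

Moreover, $\int_{\Omega\cap B}|v_\tau-\bar u|^2\le C\int_{\Omega\cap CB}|u-\bar u|^2$ by (6.7) and (6.4). Apply (6.6) and sum over a cover by such balls with bounded overlap. For the term $[u]_{\Psi(x)}$ in (6.20), use (6.4) and the fact that $c_1\tau\le\varrho\le C\tau$ on $B_{\Psi(x)}$. The result is

$$\|\nabla l_\tau\|^2+\int_{\{\varrho\le3\tau\}}|\nabla v_\tau|^2\le C\int_{\{\varrho\le C\tau\}}(\varrho/\tau)^{1/2}|\nabla u|^2+C\Lambda^2\tau .$$

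This gives the first line of (6.19). Up to a factor $C$, it also bounds the change of energy.

It remains to take expectations. The atom of $\tau$ at $s_0/K$ has mass at most $C_Kh^\gamma$. With $r_1=\max\{Kh,\varrho/C\}$ we obtain

$$\mathbb E\big[(\varrho/\tau)^{1/2}\mathbf 1_{\{\varrho\le C\tau\}}\big]\le\int_{r_1}^\infty\Big(\frac\varrho r\Big)^{1/2}\frac{\gamma(Kh)^\gamma}{r^{1+\gamma}}\,dr+C_Kh^\gamma\le C\gamma w+C_Kh^\gamma .$$

This proves the second line of (6.19). □

**6.4. Proof of Theorem 3.2(i).** Let $u\in U^\ell$, and take $v$ from Lemma 6.5. By definition, $2F^\ell(v)\le\phi_h^\ell(E')+W_{E'}(v)$. By (6.16) and Young's inequality,

$$2F^\ell(u-v)\le\varepsilon\|\nabla u\|_w^2+C_Kh^\gamma N_\ell^2 .$$

Combining these with (6.15), Lemma 6.1 and **B**, we find

$$2F^\ell(u)\le\phi_h^\ell(E')+W_{\bar E}(u)+\int_\Omega\Big(\frac{C_*\varepsilon}{(1-\gamma)^2}\,w+C_1h^\gamma\Big)|e(u)|^2+C_Kh^\gamma N_\ell^2 . \tag{6.21}$$

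Here $C_*$ depends only on the structural data, and $C_1$ depends also on $\gamma$ and $K$. After enlarging $C_*$, Lemma 6.3 gives

$$\operatorname{tr}\bar E_k\le r^+-(c_1r^+-C_*\varepsilon)w_k+C_Kh^\gamma . \tag{6.22}$$

*Choice of the parameters.* Put $c_2=c_1r^+/(2d)$. We require

$$C_*(1-\gamma)^{-2}\varepsilon\le c_2/2,\qquad K\ge4/c_2 . \tag{6.23}$$

Under **S** this holds for any $\gamma\in(0,1)$ once $K$ is large, so $\gamma_0=1$. Otherwise it holds for large $K$ whenever $\gamma<\gamma_0:=\min\{\frac12,c_2/(16C_*)\}$. Fix such a $K$.

*Feasibility.* Put $r_k=\max\{\operatorname{tr}\hat E_k,r^-\}$. By (4.2), (6.22) and (6.23), $r_k\le r^++C_Kh^\gamma$. By (6.13), $r_k\le\operatorname{tr}\hat E_k+r^-(1-p_k)_+$. Lemma 6.3 and (6.5) give

$$\sum_k\omega_k(1-p_k)_+=\sum_k\omega_k(p_k-1)_+\le C_Kh^\gamma,\qquad\text{hence}\qquad\sum_k\omega_kr_k\le\alpha+C_Kh^\gamma .$$

If $C_2h^\gamma\le\frac12$, then (4.2) yields

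$$r^-\le\operatorname{tr}(\mathcal RE)_k\le(1-C_2h^\gamma)r_k+C_2h^\gamma r^- .$$

By the strict inequalities in **A**, a sufficiently large $C_2$ ensures both the pointwise upper bound and the resource bound. Fix such a $C_2$, and then $h_0\le s_0/K^2$ with $C_2h_0^\gamma\le\frac12$. Then $\mathcal RE\in\mathcal E_h$.

*Compliance.* Let $E''=\hat E-K^{-1}\chi I$. Since $\chi\le2w$, (6.23) gives

$$E''\succeq\bar E+(c_2w/2+C_1h^\gamma)I .$$

By (6.21), therefore, $\phi^\ell(E'')\le\phi_h^\ell(E')+C_Kh^\gamma N_\ell^2$.

Compliance does not increase when material is added. This fact and Lemma 6.4, applied to $E''$ and to $E$, give

$$\begin{aligned}
\max\{\phi^\ell(\hat E),\phi_h^\ell(\hat E)\}&\le\phi^\ell(E'')+C_KhN_\ell^2,\\
\phi_h^\ell(E')&\le\min\{\phi^\ell(E),\phi_h^\ell(E)\}+C_KhN_\ell^2 .
\end{aligned}$$

Finally, $U^\ell$ and $U_h^\ell$ are convex and contain zero. For $0<\theta\le1$, the identity

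$$2F^\ell(u)-\theta W_{\hat E}(u)=\theta^{-1}\big[2F^\ell(\theta u)-W_{\hat E}(\theta u)\big]$$

shows that replacing $\hat E$ by $\theta\hat E$ multiplies either compliance by at most $1/\theta$. Since $\mathcal RE\succeq(1-C_2h^\gamma)\hat E$, assertion (i) follows. □

**6.5. Proof of Theorem 3.1 and Theorem 3.2(ii).** Constants may now depend on $\gamma$. The constant design $d^{-1}\min\{r^+,\alpha/|\Omega|\}I$ is admissible. By **B** and the trace theorem, $\phi^*\le CN^2$.

In Theorem 3.2(i), take the maximum over $\ell$, and then the infimum over $\mathcal E$ or over $\mathcal E_h$. This gives

$$\phi_h^*\le(1+Ch^\gamma)\phi^*+CN^2h^\gamma,\qquad\phi^*\le(1+Ch^\gamma)\phi_h^*+CN^2h^\gamma ,$$

and Theorem 3.1 follows. Applying (i) to $E^+(t)$ and using (3.4),

$$\phi(\mathcal RE^+(t))\le(1+Ch^\gamma)\big(\phi_h^*+\Delta(t)\big)+CN^2h^\gamma .$$

Together with Theorem 3.1, this proves (ii). □
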